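# When Is the $\gamma^{-2}$ Bound for Exact Inverse Optimization Attained? Eleven Slope Ratios and an Angle Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected subgradient descent (PSGD) with step size $\beta/\sqrt t$ solves the data-driven inverse optimization problem of a mixed integer linear program exactly in $O(\gamma^{-2})$ iterations, where $\gamma$ is the thickness of the set of consistent weights. We ask on which instances it really takes this long, keeping the shape of the loss fixed and letting $\gamma\to0$. With two weights, the answer depends on the ratio of the two slopes of the loss. From almost every initial point, the order $\gamma^{-2}$ is attained for exactly eleven ratios, $2/1,3/2,\dots,12/11$. Every other real ratio needs only $O(\gamma^{-1})$ iterations, and $13/12$ needs only $O(\gamma^{-2/5})$. In a weight space of any dimension $k$, the answer depends on the simplex formed by the competing solutions. PSGD beats $\gamma^{-2}$ for almost every position of the observation if and only if this simplex has no obtuse dihedral angle. In that case every nonincreasing schedule of order $t^{-1/2}$ achieves the exponent $2(k+1)/(k+3)$, which is sharp for this class, and a halving schedule has exponent exactly $2k/(k+2)$.

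## 1. Introduction

Inverse optimization recovers an objective function from decisions known to be optimal. In the data-driven inverse optimization problem (DDIOP) of a mixed integer linear program (MILP), the forward problem maximizes $\theta^\top f(x,s)$ over $x\in X(s)$. One observes optimal feature vectors $a^{(n)}$ in states $s^{(n)}$ and seeks weights $\theta\in\Theta$ that make all of them optimal. These weights are the zeros of the suboptimality loss (Mohajerin Esfahani et al., 2018),

$$\ell_{\rm sub}(\theta)=\frac1N\sum_{n=1}^N\Big(\max_{x\in X(s^{(n)})}\theta^\top f(x,s^{(n)})-\theta^\top a^{(n)}\Big).$$

Kitaoka (2024) proved that PSGD finds a zero after finitely many iterations. The argument deletes the flat piece of $\ell_{\rm sub}$, leaving a function with minimum $-\gamma<0$. PSGD cannot distinguish the two functions before it succeeds, so the standard convergence rate gives $O(\gamma^{-2})$ iterations for the step size $\beta/\sqrt t$.

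This argument splits an instance into a *shape*, the function left after the deletion, and a *thickness* $\gamma$. For which shapes is the exponent $2$ correct? One might guess all of them, since $\gamma^{-2}$ is the time at which the step shrinks to the size of the target. But termination needs only one iterate in the target, and that may come much earlier.

### Contributions

- For two weights, we decide the question for every shape. The order $\gamma^{-2}$ is attained exactly for the slope ratios $(p+1)/p$ with $p=1,\dots,11$ (Theorem 4.1).
- In every dimension, we show that the simplices on which PSGD generically beats $\gamma^{-2}$ are exactly the non-obtuse ones (Theorem 4.2).
- For non-obtuse simplices, we find the exact exponent of a halving schedule and the worst exponent among monotone schedules of order $t^{-1/2}$ (Theorem 4.3).

Sections 2 and 3 give the background and the setting. Sections 4–6 state, compare and explain the results, and Sections 7–10 prove them. Section 11 lists what remains open.

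## 2. Related Work

**Finite termination.** Bounds of order $\gamma^{-2}$ go back to the perceptron (Novikoff, 1962); see Bauschke and Tung (2026) for convex inequality systems. For the DDIOP, Kitaoka (2026) bounds $\gamma$ from below for integer programs and substitutes the result into the $O(\gamma^{-2})$ bound. We study the exponent itself.

**Subgradient methods on sharp functions.** Worst-case lower bounds (Nemirovski and Yudin, 1983; Zamani and Glineur, 2023) choose a new function for each horizon. On a fixed sharp function, the usual analysis gives an error of the order of the current step, and faster rates are obtained by shrinking the step faster (Goffin, 1977; Yang and Lin, 2018; Johnstone and Moulin, 2020). Geometrically decaying steps, suitably tuned, are faster than any schedule considered here.

**Greedy signed sums.** With equal slopes, one-dimensional PSGD is the greedy algorithm of Bettin, Molteni and Sanna (2020). For steps $1/t$ they discovered superpolynomial approximation governed by the Thue–Morse sequence, and they noted that this extends to other powers of $t$. Theorem 4.1(E) is their result, and we include a short proof only for completeness.

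**Error diffusion.** With constant steps, the local dynamics of PSGD is error diffusion with constant input. It projects to a rotation of a torus (Adler et al., 2010), and for acute simplices and ergodic input its attractor is a fundamental domain (Adler et al., 2017). We use this rotation throughout, and Lemma 7.2 is an elementary relative of their tiling theorem. Counting attractor points above a point of the torus, as in Lemma 10.2, is an idea used by Volk (2017).

**Positioning of this paper.** We determine when the plain method, without restarts or tuning, finds a point much closer to the minimizer than its own step length. To our knowledge, the classification for unequal slopes, the necessity of the angle condition and the stopping-time exponents are new.

## 3. Problem Setup and Algorithms

We identify the affine hull of the weight space with $\mathbb R^k$.

**Assumption 3.1.** The set $\Theta\subset\mathbb R^k$ is compact and convex, and $0$ is an interior point. The shape $F$ is a maximum of finitely many affine functions, and $F(0)=0$. The pieces active at $0$ have gradients

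$$g_i=a_i-b\qquad(i=0,\dots,k),$$

where $a_0,\dots,a_k$ are the vertices of a $k$-simplex $S$ and $b=\sum_i\lambda_ia_i$ is an interior point with barycentric coordinates $\lambda$.

The loss of shape $F$ and thickness $\gamma>0$ is $\ell_\gamma=\max(F-\gamma,0)$.

**Example 3.2 (One observation).** Let $N=1$ and let $\Theta$ be the probability simplex in $\mathbb R^d$. Let the competing feature vectors form the vertex set $Y$ of a polytope. Suppose that exactly $d$ affinely independent points of $Y$ are optimal for some weight $\theta^\circ$ with positive entries. Let $b^\circ$ lie in the relative interior of the simplex they span, and let the observed feature vector be $b^\circ+\gamma\mathbf 1$. Then

$$\ell_{\rm sub}=\ell_\gamma,\qquad F(\theta)=\max_{c\in Y}\theta^\top(c-b^\circ).$$

Moving the origin to $\theta^\circ$ and projecting the features onto $\mathbf 1^\perp$ does not change PSGD, and gives Assumption 3.1 with $k=d-1$. For small $\gamma$, the constant $\gamma(\ell_{\rm sub})$ of Kitaoka (2024) equals $\gamma$.

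A *run* of PSGD is a sequence

$$\theta_{t+1}=\operatorname{Proj}_\Theta(\theta_t-\beta_tG_t),\qquad\theta_1\in\Theta,$$

where $G_t$ is the gradient of any piece of $F$ active at $\theta_t$. It coincides with PSGD on $\ell_\gamma$ until the stopping time

$$\tau(\gamma)=\min\{t:F(\theta_t)\le\gamma\}.$$

A schedule $(\beta_t)$ is *admissible* if it is nonincreasing and $c_1\le\beta_t\sqrt t\le c_2$ for positive constants $c_1,c_2$. Two examples are the square root step size (SRSS), $\beta_t=\beta t^{-1/2}$, and the *halving schedule*, $\beta_t=\beta2^{-\lfloor\log_4t\rfloor}$.

Projection can send a set of positive measure to a single point. We therefore say that a property holds for *almost every run* if it holds for all runs that start outside some null set and never activate the projection. When $\beta_1$ is small, the projection is inactive for all runs starting near $0$, and for all runs if $k=1$. In such runs $\theta_t-\theta_1$ takes finitely many values for each $t$. Thus we may exclude a null set of values of any $\theta_t$.

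Implied constants may depend on $F$, $\Theta$, the schedule and $\varepsilon$. They may also depend on the run unless uniformity is stated.

## 4. Main Results

### 4.1. Two weights

**Theorem 4.1.** Let $k=1$, use SRSS, and let $r\ge1$ be the ratio of the larger to the smaller of $|g_0|,|g_1|$. For almost every run, the following hold as $\gamma\to0$.

- **(A)** If $r=(p+1)/p$ with $p\in\{1,\dots,11\}$, then $\limsup\gamma^2\tau(\gamma)>0$.
- **(B)** If $r=(p+1)/p$ with an integer $p\ge12$, then $\tau(\gamma)=O(\gamma^{-2/5})$.
- **(C)** If $r>1$ is any other rational number, then $\tau(\gamma)=O(\gamma^{-2/3})$.
- **(D)** If $r$ is irrational, then $\tau(\gamma)=O(\gamma^{-1})$.
- **(E)** If $r=1$, then $\tau(\gamma)=O(\gamma^{-\varepsilon})$ for every $\varepsilon>0$.

Statements (C) and (D) hold uniformly over all runs.

For example, let the forward problem select one of three items with features $(1,0)$, $(0,1)$ and $(\lambda+\gamma,1-\lambda+\gamma)$, where $0<\lambda\le1/2$. If the third item is observed, the order $\gamma^{-2}$ is attained exactly for $\lambda=\frac13,\frac25,\dots,\frac{11}{23}$.

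### 4.2. The angle criterion

Let $\nu_i$ be the gradient of the $i$th barycentric coordinate of $S$. The simplex is *non-obtuse* if $\langle\nu_i,\nu_j\rangle\le0$ for all $i\ne j$, that is, if no dihedral angle exceeds $\pi/2$. The following statements apply to every $F$ with the given $S$ and $b$.

**Theorem 4.2.**

- **(A)** Let $S$ be non-obtuse. For almost every $b$, every admissible schedule and every $\varepsilon>0$, uniformly over all runs,
$$\tau(\gamma)=O\big(\gamma^{-\frac{2(k+1)}{k+3}-\varepsilon}\big).$$
- **(B)** Let $S$ have an obtuse dihedral angle. There is a nonempty open set of $b$ for which every SRSS run that never equals $0$ satisfies $\tau(\gamma)\asymp\gamma^{-2}$.

### 4.3. Sharpness of the exponents

**Theorem 4.3.** Let $S$ be non-obtuse. For almost every $b$, the following hold.

- **(A)** Under the halving schedule, almost every run has $\tau(\gamma)=\gamma^{-\frac{2k}{k+2}+o(1)}$.
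- **(B)** For every $\varepsilon>0$, some admissible schedule has a run with $\tau(\gamma)=\Omega\big(\gamma^{-\frac{2(k+1)}{k+3}+\varepsilon}\big)$.

**Proposition 4.4.** Suppose that $\langle g_i,g_j\rangle$ has the same value for all $i\neq j$. For every admissible schedule with $\beta_1$ sufficiently small, the supremum of $\tau(\gamma)$ over runs is $\Omega(\gamma^{-2k/(k+2)})$.

The hypothesis is automatic for $k=1$, so the uniform bound in Theorem 4.1(C) is sharp. In any dimension, every $\lambda$ arises from such a non-obtuse shape: take $\langle g_i,g_j\rangle=\mathbf 1_{i=j}/\lambda_i-1$, which gives $\nu_i=\lambda_ig_i$.

**Remark 4.5.** In Example 3.2, the observed feature vector is the unique optimum once $F(\theta_t)<\gamma$. The prediction loss of features therefore first vanishes between times $\tau(\gamma)$ and $\tau(\gamma/2)$, and all the results above apply to it as well.

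## 5. Comparison Table

The bound of Kitaoka (2024, 2026) for SRSS is $O(\gamma^{-2})$, whatever the shape.

| Shape | Schedule | Stopping time (this paper) |
|---|---|---|
| $k=1$, $r=\frac21,\dots,\frac{12}{11}$ | SRSS | $\Omega(\gamma^{-2})$ along a sequence |
| $k=1$, $r=\frac{13}{12},\frac{14}{13},\dots$ | SRSS | $O(\gamma^{-2/5})$ |
| $k=1$, other rational $r>1$ | SRSS | $O(\gamma^{-2/3})$ |
| $k=1$, irrational $r$ | SRSS | $O(\gamma^{-1})$ |
| Non-obtuse $S$, almost every $b$ | Any admissible | At most $\gamma^{-2+4/(k+3)+o(1)}$ |
| Non-obtuse $S$, almost every $b$ | Halving | $\gamma^{-2+4/(k+2)+o(1)}$ |
| Obtuse $S$, an open set of $b$ | SRSS | $\asymp\gamma^{-2}$ |

## 6. Proof Overview / Intuition

The rescaled iterate $y_t=\theta_t/\beta_t$ stays bounded. Modulo the lattice generated by the edges of $S$, it follows a rotation with a slow drift. For a non-obtuse simplex, a close return to $0$ on the torus is a close return to $0$ in space. PSGD then acts as a well-distributed point search in a ball of radius about $\beta_t$. For an obtuse simplex, some positions $b$ keep the whole attractor away from $0$.

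In one dimension, the drift usually carries the orbit across the minimizer. For slopes $p$ and $p+1$, the first-order drift vanishes on one side. Each crossing then throws the iterate a distance of at most about $(2p+1)(\beta_t-\beta_{t+1})$. Over all later time, the second-order drift pulls it back by about $\frac{p(p+1)}6(\beta_t-\beta_{t+1})$. The iterate can escape exactly when

$$2p+1>\frac{p(p+1)}6,\qquad\text{that is,}\qquad p\le11.$$

## 7. Technical Lemmas

Let $L$ bound the norms of the gradients of $F$. Since $b$ is interior, $\sigma\|\theta\|\le F(\theta)\le L\|\theta\|$ for some $\sigma>0$. Put

$$y_t=\theta_t/\beta_t,\qquad m_T=\min_{t\le T}\|\theta_t\|.$$

A bound $m_T=O(T^{-s})$ gives $\tau(\gamma)=O(\gamma^{-1/s})$. A bound $m_T\ge cT^{-s}$, for all $T$ or along a sequence, gives the corresponding lower bound on $\tau$. We call $i$ a *maximizer at $y$* if it maximizes $\langle a_i,y\rangle$.

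**Lemma 7.1.** There are $C,T_0$, depending only on $F,\Theta,c_1,c_2$, such that for every admissible schedule, every run and all $t\ge T_0$, we have $\|y_t\|\le C$, the projection is inactive, and $G_t=g_{i_t}$ for a maximizer $i_t$ at $y_t$. Moreover,

$$\Big\|y_t-y_s+\sum_{u=s}^{t-1}g_{i_u}\Big\|\le C\log\frac{\beta_s}{\beta_t}\qquad(T_0\le s\le t).\tag{7.1}$$

*Proof.* Convexity gives $\|\theta_{t+1}\|^2\le\|\theta_t\|^2-2\sigma\beta_t\|\theta_t\|+L^2\beta_t^2$. With $R=L^2/\sigma$, it follows that

$$\|\theta_t\|\ge R\beta_t\quad\Longrightarrow\quad\|\theta_{t+1}\|\le\|\theta_t\|-\sigma\beta_t/2.\tag{7.2}$$

The set $\Theta$ is bounded and $\sum_{t/2\le s<t}\beta_s\to\infty$. Hence, for large $t$, there is a last $s\in[t/2,t)$ with $\|\theta_s\|<R\beta_s$. Then $\|\theta_t\|\le(R+L)\beta_s=O(\beta_t)$, which proves the first assertions. For (7.1), sum the identity

$$y_{u+1}=y_u-g_{i_u}+(1-\beta_{u+1}/\beta_u)\,y_{u+1}$$

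and use $1-x\le-\log x$. ∎

Let $\Lambda=\sum_i\mathbb Z(a_i-a_0)$. All the $g_i$ are congruent modulo $\Lambda$.

**Lemma 7.2.** Let $S$ be non-obtuse, $b$ interior and $C>0$. There are $M$ and $\varepsilon_0>0$ with the following property. Let $y_0,\dots,y_M$ have norm at most $C$, let $i_t$ be a maximizer at $y_t$, and suppose that the left side of (7.1) is at most $\varepsilon_0$ for all $0\le s\le t\le M$. If $\operatorname{dist}(y_M,\Lambda)\le\varepsilon_0$, then $\|y_M\|=\operatorname{dist}(y_M,\Lambda)$.

*Proof.* Put $z_i(y)=\langle\nu_i,y\rangle$. Barycentric coordinates satisfy

$$\sum_i\nu_i=0,\qquad z_i(g_j)=\mathbf 1_{i=j}-\lambda_i,\qquad y=\sum_j\langle a_j,y\rangle\nu_j.$$

So if $i$ is a maximizer at $y$, then

$$z_i(y)=\sum_{j\ne i}\langle\nu_i,\nu_j\rangle\,\langle a_j-a_i,y\rangle\ge0.$$

For large $M$, every index $i$ occurs among $i_0,\dots,i_{M-1}$, since otherwise $z_i$ would grow by $M\lambda_i-O(\varepsilon_0)$. Starting from its last occurrence, we get $z_i(y_M)\ge\lambda_i-1-O(\varepsilon_0)$. For small $\varepsilon_0$, a lattice point $w$ nearest to $y_M$ therefore has $z_i(w)>-1$ for every $i$. These numbers are integers with sum zero, so $w=0$. ∎

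**Lemma 7.3.** For almost every $b$ and every $\varepsilon>0$, there are $c,C>0$ such that:

- **(A)** $\operatorname{dist}(ng_0,\Lambda)\ge cn^{-1/k-\varepsilon}$ for all $n\ge1$.
- **(B)** For all $y\in\mathbb R^k$ and $W\ge1$, some integer $0\le n\le W$ has $\operatorname{dist}(y-ng_0,\Lambda)\le CW^{-1/k+\varepsilon}$.

*Proof.* These facts are classical. In the basis $(a_i-a_0)_{i\ge1}$, the vector $-g_0$ is $\alpha=(\lambda_1,\dots,\lambda_k)$. The Borel–Cantelli lemma gives (A), and also $\operatorname{dist}(h^\top\alpha,\mathbb Z)\ge c\|h\|_\infty^{-k-\varepsilon}$ for nonzero $h\in\mathbb Z^k$.

We now use the transference theorem (Cassels, 1957, Chapter V; Bugeaud and Laurent, 2005). It provides a constant $C_k$ with the following property. If $\operatorname{dist}(h^\top\alpha,\mathbb Z)\ge C_k/X$ whenever $0<\|h\|_\infty\le H$, then every $y$ has $\operatorname{dist}(y+n\alpha,\mathbb Z^k)\le C_k/H$ for some integer $|n|\le X$. Take $X=\lfloor W/2\rfloor$ and $H$ a small multiple of $X^{1/(k+\varepsilon)}$, and apply it to $y+X\alpha$. ∎

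## 8. Proof of Theorem 4.1

After a reflection, $F(\theta)=\max(p\theta,-q\theta)$ near $0$, with $0<p\le q$. When $r$ is rational, we rescale $F$ and $\beta$ inversely so that $p,q$ are coprime integers. Put

$$\delta_t=\beta_t-\beta_{t+1}\sim\tfrac\beta2t^{-3/2}.$$

By (7.1), both gradients occur in every late window of a certain bounded length. Looking back to the last occurrence of each gives

$$-p-O(1/t)\le y_t\le q+O(1/t).\tag{8.1}$$

For fixed $j$, (7.1) also gives

$$y_{t+j}\equiv y_t-jp+O(1/t)\pmod{p+q}.\tag{8.2}$$

### 8.1. Proof of (C) and (D)

Here either $r$ is irrational or $q-p\ge2$. All constants in this subsection are independent of the run.

**Step 1: the mean of $y_t$ is positive.** Fix a small $\varepsilon>0$. Let $\phi(u)$ be the representative of $u$ modulo $p+q$ in $[-p-\varepsilon,q-\varepsilon)$. By (8.1) and (8.2), for fixed $M$ and large $t$,

$$y_{t+j}\ge\phi(y_t-jp)-\varepsilon\qquad(0\le j<M).$$

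In the rational case take $M=p+q$. The values of $\phi$ are then $M$ points with unit spacing, so their mean is at least $(q-p-1)/2-\varepsilon$. In the irrational case, Weyl's equidistribution theorem, which is uniform in the starting point, gives an $M$ for which their mean is at least $(q-p)/2-2\varepsilon$. In both cases, for large $T$,

$$\frac1T\sum_{T\le t<2T}y_t\ge c_0>0.\tag{8.3}$$

**Step 2: the gradients cannot stay periodic.** We claim that there is $K$ such that, for large $T$ and $1\le P\le\sqrt T$, some $t\in[T,KT]$ has $G_{t+P}\ne G_t$.

Suppose that this fails, with $K$ a large multiple of $4$ and $T\ge K$. On $[T,KT]$ write $G_t=\mu+U_t-U_{t+1}$, where $U$ is $P$-periodic with mean zero. By (7.1), sums of $G_t$ over subintervals of $[T,2T]$ are bounded. Hence $\mu=O(1/T)$ and $U_t=O(1)$, with constants independent of $K$. Now

$$(\theta_{t+1}-\beta_{t+1}U_{t+1})-(\theta_t-\beta_tU_t)=-\mu\beta_t+\delta_tU_{t+1}.$$

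Partial sums of $U$ are $O(P)$ and $\delta_t$ decreases. Summation by parts therefore gives

$$\theta_t-\beta_tU_t=\text{const}-2\mu\beta\sqrt t+O(PT^{-3/2}).$$

Dividing by $\beta_t$, we find $\alpha_1,\alpha_2$ such that

$$y_t-U_t=\alpha_1\sqrt{\frac t{KT}}+\alpha_2\frac t{KT}+O\big(\sqrt{K/T}\big)\qquad(T\le t\le KT).$$

The left side is bounded independently of $K$. Evaluating at $t=KT$ and $t=KT/4$ shows that $\alpha_1,\alpha_2$ are too. Averaging over $[T,2T)$ and using (8.3) gives $c_0=O(K^{-1/2}+\sqrt{K/T})$. This is false for large $K$ and much larger $T$, which proves the claim.

**Step 3: a break in periodicity gives a small iterate.** By the pigeonhole principle, two of $y_T,\dots,y_{T+\lfloor\sqrt T\rfloor}$, say $y_s$ and $y_{s+P}$, differ by $O(T^{-1/2})$. In the rational case, any fixed number of these iterates following $y_T$ lie within $O(1/T)$ of $y_T+\mathbb Z$. We can then take $P=O(1)$ and a difference of $O(1/T)$.

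Let $t\in[s,Ks]$ be the first time with $G_{t+P}\ne G_t$, and put $D_u=y_{u+P}-y_u$. Since $y_{u+1}=\sqrt{1+1/u}\,(y_u-G_u)$,

$$|D_{u+1}|\le\sqrt{1+1/u}\,|D_u|+O(P/u^2)\qquad(s\le u<t).$$

Thus $|D_t|=O(|D_s|+P/T)$. The gradients at times $t$ and $t+P$ differ, so $y_ty_{t+P}\le0$ and $|y_t|\le|D_t|$. Consequently $m_{2KT}=O(T^{-1})$, and $m_{2KT}=O(T^{-3/2})$ in the rational case. ∎

### 8.2. The return map for $q=p+1$

Put $Q=2p+1$ and $\kappa=p(p+1)/6$. Then

$$Q-\kappa\ge1\quad(1\le p\le11),\qquad Q-\kappa\le-1\quad(p\ge12).\tag{8.4}$$

All times below exceed a large constant independent of the run.

With unit steps, the orbits starting just above and just below $0$ follow the cycles

$$0,\,-p,\,1,\,-p+1,\,2,\dots,-1,\,p,\,0\qquad\text{and}\qquad0,\,p+1,\,1,\,-p+1,\,2,\dots,-1,\,p,\,0.$$

For $p=1$ these are $0,-1,1,0$ and $0,2,1,0$. The gradients along the first cycle form the word $w_+=(p,-q,p,\dots,-q,p)$ of length $Q$. The word $w_-$ of the second cycle exchanges the first two letters of $w_+$. It is also the cyclic shift of $w_+$ that begins with its last two letters.

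The intermediate points of both cycles are nonzero integers. So if $0<|y_t|\le2/3$, then by (7.1) the run follows $w_+$ or $w_-$ according to the sign of $y_t$, and $|y_{t+j}|\ge1/4$ for $0<j<Q$. Therefore

$$\theta_{t+Q}=\begin{cases}\theta_t-A_t,&\theta_t>0,\\ \theta_t-A_t+Q\delta_t,&\theta_t<0,\end{cases}\qquad A_t=p\sum_{i=0}^p\beta_{t+2i}-(p+1)\sum_{i=0}^{p-1}\beta_{t+2i+1}.\tag{8.5}$$

The number $A_t/(p(p+1))$ is a difference of two averages of $\beta_u$. Both sets of indices have mean $t+p$, and their variances are $p(p+2)/3$ and $(p^2-1)/3$, which differ by $Q/3$. Taylor's formula gives

$$A_t\sim\kappa Q\cdot\tfrac34\beta t^{-5/2},\qquad\xi_t:=\sum_{j\ge0}A_{t+jQ}\sim\kappa\delta_t.$$

We discard the countably many initial points for which some $\theta_t$ equals $0$ or $\xi_t$.

By (8.1) and (8.2), any $Q$ consecutive late times include a time $t_0$ with $|y_{t_0}|<2/3$. Starting from $t_0$, define a sequence of *marks*. The mark after $t$ is $t+Q$ if $y_t<1/2$. Otherwise it is $t+Q-2$, where $y_{t+Q-2}=y_t-1+o(1)$. A mark is positive or negative according to the sign of $\theta_t$. A *crossing* is a positive mark that follows a negative one. The *offset* of a positive mark is $e=\theta_t-\xi_t$.

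Equation (8.5) has four consequences.

1. **Marks stay in range.** From a negative mark to the next mark, both $\theta_t+\frac23\beta_t$ and $\theta_t+\frac56\beta_t$ increase. It follows inductively that $|y_t|\le2/3$ at all marks, and that $|y_t|\ge1/4$ at all other times after $t_0$.

2. **Negative marks end quickly.** Along consecutive negative marks starting at $s$, we have $\frac56\beta_t>\theta_t+\frac56\beta_t\ge\frac16\beta_s$, so $t<25s$. The next crossing $u$ has $0<\theta_u<Q\delta_{u-Q}$. Its offset is therefore at most $(Q-\kappa+o(1))\delta_u$.

3. **A negative offset causes a relapse.** The offset $e$ is constant along consecutive positive marks. If $e<0$, they are followed by a negative mark $s$ with $\xi_{s-Q}>|e|$ and $|\theta_s|<A_{s-Q}$. Then $s+Q$ is a crossing with offset $(Q-\kappa+o(1))\delta_{s+Q}$.

4. **A positive offset causes a stall.** If $e>0$, the positive marks have $\theta_t>e$ and continue until a mark $s$ with $y_s\ge1/2$. The next mark is negative. If the first of these positive marks has $y_t<1/2$, then $y_s=1/2+o(1)$, so $\beta_s=(2+o(1))e$.

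In particular, there are infinitely many crossings.

### 8.3. Proof of (B)

By (8.4) and item 2, every crossing $u$ has offset at most $-\delta_u/2$. Item 3 gives a negative mark $s$ with $\xi_{s-Q}>\delta_u/2$, so $s=O(u)$. It satisfies $|\theta_s|=O(s^{-5/2})$, and $s+Q$ is the next crossing. Successive times $s$ thus have bounded ratios, and $m_T=O(T^{-5/2})$. ∎

### 8.4. Proof of (A)

Fix $t_0$, and regard $\theta=\theta_{t_0}\in J=(-\frac23\beta_{t_0},\frac23\beta_{t_0})$ as the initial point. The finitely many earlier iterates are nonzero, so we may take the minimum $m_T$ over $t_0\le t\le T$. It suffices to prove $\limsup m_T/\beta_T>0$ for almost every $\theta\in J$.

By (8.4) and item 3, at least one of any two consecutive crossings has positive offset. If a crossing $v$ has offset $e>0$ and $u$ is the next crossing, items 2 and 4 give

$$\beta_u\asymp e=O(v^{-3/2}),\qquad\text{and hence}\qquad u\ge cv^3.\tag{8.6}$$

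**Step 1: a preliminary lower bound.** Between consecutive crossings, the gradient word is a prefix of $w_+w_+\cdots$ if the offset is positive, and has the form $w_+\cdots w_+w_-$ if it is negative. Before the first crossing it has one of these forms or is a power of $w_-$. So, up to three choices, the word through time $T$ is determined by the list of crossings through time $T+Q$ and the signs of their offsets.

Let $\mathcal N(T)$ count such signed lists through time $T$. By (8.6), all but the last two crossings in a list are $O(T^{1/3})$. Thus

$$\mathcal N(T)\le CT^2\mathcal N(CT^{1/3}),$$

and induction gives $\mathcal N(T)=O(T^{7/2})$.

The initial points with a given word form an interval on which each $\theta_t$ is a translate of $\theta$ with constant sign. Those with $m_T<T^{-4}$ therefore have measure at most $2T^{-4}$. Summing over words and applying Borel–Cantelli along powers of two, we obtain, for almost every $\theta$,

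$$m_T\ge c(\theta)T^{-4}\qquad\text{for all }T\ge t_0.\tag{8.7}$$

**Step 2: a fixed fraction of nearby points stall without a close approach.** Fix $\theta$ satisfying (8.7). Let $v$ be a late crossing with offset $e>0$, and let $u$ be the next crossing. By (8.6) and (8.7),

$$\delta_u=O(v^{-9/2})=o(m_v).$$

During $[v,u)$, positive marks have $\theta_t>e\asymp\beta_u$, and unmarked times have $|\theta_t|\ge\beta_u/4$. Negative marks in this interval have

$$\theta_t\le\theta_{u-Q}=\theta_u-(Q+o(1))\delta_u.$$

Choose any $h$ with

$$(\kappa+\tfrac13)\delta_u\le\theta_u+h\le(Q-\tfrac13)\delta_u.$$

By (8.4), these $h$ form an interval of length at least $\delta_u/3$ inside $[-2Q\delta_u,2Q\delta_u]$. The estimates above show that the run from $\theta+h$ has the same signs through time $u$ and satisfies $m_u\ge\delta_u/4$. Its offset at $u$ lies in $[\delta_u/4,Q\delta_u]$.

Apply items 1 and 4 to this run, starting the marks at $u$. They give a time $s>u$ with $\beta_s\le3Q\delta_u$ and

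$$m_s\ge\delta_u/9\ge\beta_s/(27Q).$$

**Step 3: density.** Let $E_n$ be the set of $\theta\in J$ with $m_T<\beta_T/(27Q)$ for all $T\ge n$. By Step 2, almost every $\theta$ is the center of arbitrarily short intervals in which the complement of $E_n$ has relative measure at least $1/(12Q)$. By the Lebesgue density theorem, $E_n$ is null. This holds for every $n$, which proves (A). ∎

### 8.5. Proof of (E)

We follow Bettin, Molteni and Sanna (2020). Here $p=q=1$, and we may assume that no iterate is zero. Call $(v_n)$ *greedy with steps $\eta_n$* if, for large $n$,

$$v_{n+1}=v_n-\eta_n\operatorname{sgn}v_n\qquad\text{and}\qquad|v_n|\le\eta_{n-1}.$$

When $\eta_{n+1}/\eta_n\to1$, the inequality holds after a late sign change and then persists. So $(\theta_t)$ is greedy with steps $\beta_t$.

Suppose that $(\theta_t)$ is greedy along an arithmetic progression, with steps $\eta_n\sim cn^{-l-1/2}$ that are $l$-fold differences of $\beta_t$. If its signs eventually alternate, some $v_n$ equals $\pm\sum_{j\ge0}(-1)^j\eta_{n+j}$. This happens for only countably many initial points, which we discard.

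Otherwise, choose a large $n$ with $v_nv_{n+1}>0$. Then $|v_{n+1}|\le\eta_{n-1}-\eta_n=o(\eta_{n+1})$, so the next two steps have opposite signs. By induction on $j$, the sequence $(v_{n+1+2j})_j$ is greedy with steps $\eta_{n+1+2j}-\eta_{n+2+2j}$, which are $(l+1)$-fold differences. Hence $m_T=O(T^{-l-1/2})$ for every $l$. ∎

## 9. Non-obtuse Simplices

**Proof of Theorem 4.2(A).** Take $b$ as in Lemma 7.3 and $M$ as in Lemma 7.2. For large $T$, put $W=\lceil T^{k/(k+1)}\rceil$. Since $\log(\beta_T/\beta_{2T})=O(1)$, some window $[s-M,s+W]\subset[T,2T]$ has

$$\log(\beta_{s-M}/\beta_{s+W})=O(W/T).$$

By Lemma 7.3(B) and (7.1), some $0\le n\le W$ satisfies

$$\operatorname{dist}(y_{s+n},\Lambda)=O\big(W^{-1/k+\varepsilon}+W/T\big)=O\big(T^{-1/(k+1)+\varepsilon}\big).$$

For small $\varepsilon$, Lemma 7.2 gives the same bound for $\|y_{s+n}\|$. Hence $m_{2T}=O(T^{-1/2-1/(k+1)+\varepsilon})$. ∎

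**Proof of Theorem 4.3(A).** For $T=4^j$ the step is constant on $[T,4T)$. The preceding argument with $s=T+M$ and $W=T$ has no drift term, and gives $m_T=O(T^{-1/2-1/k+\varepsilon})$.

For the lower bound, $\beta_u/\beta_t$ is an integer whenever $u\le t$. Therefore

$$\theta_t\in\theta_{T_0}-\Big(\sum_{u=T_0}^{t-1}\beta_u\Big)g_0+\beta_t\Lambda.$$

The inequality $\|y_t\|\le\rho$ thus puts $\theta_{T_0}$ within $\rho\beta_t$ of a fixed coset of $\beta_t\Lambda$. Such points have measure $O(\rho^k)$ in $\Theta$. Take $\rho=t^{-1/k-\varepsilon}$ and apply Borel–Cantelli. Almost every run also avoids $0$, so it satisfies $m_T\ge cT^{-1/2-1/k-\varepsilon}$. ∎

**Proof of Theorem 4.3(B).** Take a halving schedule $(h_t)$ and a run that never equals $0$. We modify them from a late time $T_1$ onward. Put $\rho_t=t^{-1/(k+1)-\varepsilon}$ and $\beta_t=\mu_th_t$, where $\mu_t=1$ for $t<T_1$.

For $t\ge T_1$, let $\eta=\mu_{t-1}h_t$, and call $t$ a *dodge* if $\|\theta_t-\eta G_t\|<\rho_t\eta$. Set

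$$\mu_t=\begin{cases}(1-2\rho_t/\|G_t\|)\,\mu_{t-1},&\text{at a dodge},\\ \mu_{t-1},&\text{otherwise}.\end{cases}$$

As long as $\mu_t\ge1/2$, Lemma 7.1 applies with fixed constants. We then have $\|\theta_{t+1}\|\ge\rho_t\eta$ at every step, and $\|\theta_{t+1}\|\le3\rho_t\eta$ at a dodge.

If $s<t$ are consecutive dodges in an epoch $[T,4T)$ with $T=4^j$, the step is constant between them. Hence $\operatorname{dist}((t-s)g_0,\Lambda)=O(\rho_T)$, and Lemma 7.3(A) gives $t-s\ge\rho_T^{-k+o(1)}$. The sum of $\rho_t$ over the dodges of this epoch is thus

$$O\big(\rho_T+T\rho_T^{k+1-o(1)}\big)=O(T^{-\varepsilon}).$$

This is summable over epochs. For large $T_1$ it follows that $\mu_t\ge3/4$ forever. The schedule is therefore admissible, and $m_T\ge cT^{-1/2-1/(k+1)-\varepsilon}$. ∎

**Proof of Proposition 4.4.** Since $\sum_i\lambda_ig_i=0$, the hypothesis means that $\langle g_i,g_j\rangle=\omega(\mathbf 1_{i=j}/\lambda_i-1)$ for some $\omega>0$. Let

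$$Z=\Big\{-\sum_jc_jg_j:0\le c_j\le1\Big\}.$$

Take $\beta_1$ so small that $\beta_1Z\subset\Theta$ and only the pieces with gradients $g_0,\dots,g_k$ are active on $\beta_1Z$.

Let $\theta\in\beta_{t+1}Z\subset\beta_tZ$, and write $\theta=-\sum c_jg_j$ with $0\le c_j\le\beta_t$. Add a nonnegative multiple of $\lambda$ to $c$ until some coordinate equals $\beta_t$, and let $i$ be the least such index. Then $\theta'=\theta+\beta_tg_i$ lies in $\beta_tZ$, with coefficients $c'$ satisfying $c_i'=0$. Since

$$\langle g_j,\theta'\rangle=\omega\Big(\sum_lc_l'-c_j'/\lambda_j\Big),$$

the index $i$ is a maximizer at $\theta'$. So a PSGD step at time $t$ leads from $\theta'$ to $\theta$.

Repeating this construction expresses every $\theta_T\in\beta_TZ$ as the endpoint of a run. Outside a null set of endpoints, these runs have no ties, so each $\theta_t$ determines $\theta_T$. Each map $\theta_T\mapsto\theta_t$ is then an injective piecewise translation and preserves volume. The endpoints of runs that meet $\{F\le\gamma\}$ by time $T$ thus have volume $O(T\gamma^k)$. This is less than $\beta_T^k\operatorname{vol}Z$ when $T\le c\gamma^{-2k/(k+2)}$ with $c$ small. ∎

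## 10. Obtuse Simplices

For $b\in S$, possibly on the boundary, a *history* is a bounded sequence $(y_t)_{t\le0}$ with

$$y_{t+1}=y_t+b-a_{i_t},\qquad i_t\text{ a maximizer at }y_t.$$

It *ends* at $y_0$. We call $b$ *returning* if some history ends at $0$. Translating $S$ and $b$ together does not change these notions. By a diagonal argument, uniformly bounded histories for points $b_n\to b$ have a subsequence converging to a history for $b$.

When working with the facet $S'=\operatorname{conv}(a_1,\dots,a_k)$, we translate so that $a_1=0$ and let $E$ be the span of $S'$. We write $y=(y',y^\perp)\in E\times\mathbb R$ orthogonally, with $a_0^\perp>0$.

**Lemma 10.1.**

- **(A)** The returning points form a relatively closed subset of $\operatorname{int}S$. For interior $b$, the endpoints of histories form a compact set.
- **(B)** If $k\ge2$ and every interior point is returning, then so is every point in the relative interior of $S'$.

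*Proof.* (A) Apply (7.2) with unit steps. A history has $\|y_t\|<R$ at arbitrarily early times, and no step increases $\max(\|y_t\|,R+L)$. So all histories are bounded by $R+L$, which is locally bounded in $b$. Both assertions follow by taking limits.

(B) It suffices to bound histories uniformly over interior $b$ near a given relative interior point of $S'$. For such $b$, the coordinates $\lambda_1,\dots,\lambda_k$ are bounded below. Put

$$\psi(y)=\max_j\langle a_j-b,y\rangle=\sum_i\lambda_i\max_j\langle a_j-a_i,y\rangle.$$

Then $\langle a_j-a_i,y\rangle\le C\psi(y)$ for all $j\ge0$ and $i\ge1$. Enlarging $C$, we get

$$\|y'\|\le C\psi(y),\qquad y^\perp\le C\psi(y),\qquad\|y\|\le C\psi(y)\ \text{ if $0$ is a maximizer at }y.\tag{10.1}$$

A step with $i_t\ne0$ adds $b^\perp>0$ to $y^\perp$, and acts on $y'$ as a step for $(S',b')$. By the proof of (A), it does not increase $\max(\|y'\|,R')$, for a uniform constant $R'$. Define

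$$V(y)=\max(\|y'\|,R')^2+(y^\perp)^2,\qquad D=\operatorname{diam}S,\qquad K=(D^2+R'^2+1)/2.$$

If $\psi(y_t)\ge K$, then

$$V(y_{t+1})\le\|y_t\|^2-2K+D^2+R'^2\le V(y_t)-1.$$

If $\psi(y_t)<K$ and $\|y_t\|\ge B$, for a large uniform $B$, then (10.1) forces $i_t\ne0$ and $y_t^\perp\le-D$. In that case $V$ decreases by at least $Db^\perp$.

So $V$ decreases by a fixed positive amount whenever $\|y_t\|\ge B$. Every history therefore has $\|y_t\|<B$ at arbitrarily early times, and $V\le(B+D)^2+R'^2$ throughout. ∎

**Lemma 10.2.** Let $b$ be interior and let $(y_t)$ be a history. Suppose that the maximizer is unique at every point of $y_0+lg_0+\Lambda$, for all $l\ge1$. Then $y_0$ is a limit point of $y_t$ as $t\to-\infty$.

*Proof.* Let $\mathcal A$ be the compact set of endpoints of histories, and let $\mathcal A_l$ be the finite set $\mathcal A\cap(y_0+lg_0+\Lambda)$. For $l\ge1$, the step map $\Phi$ is a well-defined translation near each point of $\mathcal A_l$. It maps $\mathcal A_l$ onto $\mathcal A_{l-1}$, because histories can be extended and truncated.

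Let $h_l$ be a shortest vector in $lg_0+\Lambda$. By the pigeonhole principle, $h_l\to0$ along some sequence $l\to\infty$. The set $(y_0+\Lambda)\setminus\mathcal A$ has positive distance from $\mathcal A$. Hence $\mathcal A_l\subset\mathcal A_0+h_l$ whenever $h_l$ is small. Since $\Phi^l$ maps $\mathcal A_l$ onto $\mathcal A_0$, this inclusion is an equality, and

$$\pi_l(v)=\Phi^l(v+h_l)$$

is a permutation of $\mathcal A_0$.

Let $\Sigma$ be the nonempty set of permutations that equal $\pi_l$ along some sequence with $l\to\infty$ and $h_l\to0$. If $h_l$ is small and $h_n$ is small enough in terms of $l$, then $h_{l+n}=h_l+h_n$ and

$$\Phi^l(v+h_l+h_n)=\pi_l(v)+h_n.$$

Thus $\pi_{l+n}=\pi_n\circ\pi_l$. So $\Sigma$ is closed under composition, and being finite it contains the identity. When $\pi_l$ is the identity, $y_{-l}=y_0+h_l$. ∎

**Proposition 10.3.** If every interior point of $S$ is returning, then $S$ is non-obtuse.

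*Proof.* We use induction on $k$. Every segment is non-obtuse, so let $k\ge2$. Choose any vertex as $a_0$, and let $\Lambda'$ be the lattice of the opposite facet $S'$. Almost every $b\in S'$ has the following two properties.

1. Its positive multiples are dense in $E/\Lambda'$.
2. We have $\langle a_i-a_j,w-mb\rangle\ne0$ whenever $w\in\Lambda$, $m\ge1$ is an integer, and $a_i-a_j$ is not orthogonal to $E$.

Fix such a $b$ in the relative interior of $S'$. By Lemma 10.1(B), some history for $(S,b)$ ends at $0$. We claim that it never uses the index $0$.

A step with index $0$ decreases $y^\perp$ by $a_0^\perp$, and other steps leave $y^\perp$ unchanged. Since the history is bounded, the index $0$ is used a finite number $n$ of times. Suppose that $n\ge1$, and let $-m$ be the first such time. Then

$$y_{-m}\in\Lambda-mb,\qquad y_t^\perp=na_0^\perp\quad(t\le-m).$$

After a time shift, $(y_t')_{t\le-m}$ is a history for $(S',b)$. By property 2, Lemma 10.2 applies to it. Hence $y_{-m}$ is a limit of earlier points, each of which has a nonzero maximizer. So both $0$ and some $i\ge1$ are maximizers at $y_{-m}$. Property 2 forces $a_0-a_i\perp E$. But then

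$$0=\langle a_0-a_i,y_{-m}\rangle=n(a_0^\perp)^2>0.$$

This contradiction proves the claim.

The history therefore lies in $E$ and is a history for $(S',b)$. Thus almost every $b$ is returning for $S'$. By Lemma 10.1(A), every relative interior point of $S'$ is returning. By induction, $S'$ is non-obtuse.

Now $y_{-l}\equiv-lb\pmod{\Lambda'}$. Property 1 and Lemma 7.2, applied to $S'$, show that the history is dense in a neighborhood of $0$ in $E$. At each of its points some $i\ge1$ is a maximizer among all the vertices of $S$. By continuity and homogeneity,

$$\langle a_0',y\rangle\le\max_{i\ge1}\langle a_i,y\rangle\qquad(y\in E).$$

Hence $a_0'\in S'$. The point $a_0'=a_0-\nu_0/\|\nu_0\|^2$ has barycentric coordinates $-\langle\nu_j,\nu_0\rangle/\|\nu_0\|^2$ for $j\ge1$. So $\langle\nu_j,\nu_0\rangle\le0$ for all $j\ge1$. The vertex $a_0$ was arbitrary, so $S$ is non-obtuse. ∎

**Proof of Theorem 4.2(B).** By Proposition 10.3 and Lemma 10.1(A), the interior points that are not returning form a nonempty open set. Fix $b$ in this set and consider an SRSS run.

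Suppose that $y_{t_n}\to0$ for some $t_n\to\infty$. By Lemma 7.1 and $\beta_{t+1}/\beta_t\to1$, a subsequence of the shifted sequences $(y_{t_n+t})_{t\le0}$ converges to a history ending at $0$. This is impossible, so $\liminf\|y_t\|>0$.

If the run never equals $0$, it follows that $m_T\ge c\beta_T$ for all $T$. Lemma 7.1 gives $m_T=O(\beta_T)$. Therefore $\tau(\gamma)\asymp\gamma^{-2}$. ∎

## 11. Conclusion

Whether PSGD needs $\gamma^{-2}$ iterations is decided by the shape of the loss. With two weights it does so for exactly eleven slope ratios. In any dimension, it generically does better exactly when the competing solutions form a non-obtuse simplex.

Several questions remain open. We have not determined the exact SRSS exponent for a generic non-obtuse shape. In Theorem 4.1(B)–(D), we do not prove matching lower bounds for almost every run. Finally, with several observations the suboptimality loss is a sum of truncated functions, and the results cover it only when it has the form $\ell_\gamma$ for a fixed shape.
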